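# Median bias reduction with a diverging number of parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusted score methods give estimators with median bias $O(n^{-3/2})$ when the data are continuous and the dimension $p$ of the parameter is fixed. We determine the accuracy of median centering that can be attained when $p$ grows with the sample size $n$. If the log likelihood has $s$ derivatives, with dimension-free moment bounds, each parameter component has an estimator with median bias $O\{n^{1/2}(p/n)^{s/2}\}$, for continuous and discrete data alike. The estimator is efficient whenever this bound tends to zero, and its Wald intervals have coverage error of the same order. Once $p$ exceeds a multiple of $\log n$, no root-$n$ consistent estimator improves on the rate throughout this class of models. For $s\ge5$, third-order median unbiasedness therefore extends to $p$ of order $n^{1-4/s}$, and in general no further. In logistic and probit regression with unknown covariate distribution, every polynomial order is reached when $p\le n^{1-\eta}$, for any $\eta>0$.

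*Some key words:* Binary regression; Discrete data; High-dimensional nuisance parameter; Median unbiasedness; Minimax rate; Sample splitting.

## 1. Introduction

In a regular model of fixed dimension, a component of the maximum likelihood estimator falls below its target with probability $1/2+O(n^{-1/2})$. Kenne Pagui, Salvan & Sartori (2017) adjust the score equation, in the manner of Firth (1993), so that its solution $\tilde\theta$ satisfies
$$
\mathrm P_\theta(\tilde\theta_r\le\theta_r)=1/2+O(n^{-3/2}),\qquad r=1,\dots,p .
$$
Their argument requires continuous data and fixed $p$. Corrections are most needed, however, when there are many nuisance parameters, and they are often applied to binary responses.

Later work has kept the third-order rate. Kosmidis et al. (2020) treat generalized linear models, and Benussi et al. (2026) give an explicit correction for smooth functions of the parameter, again with theory for the continuous case. For fixed $p$, higher orders are available by inverting Edgeworth expansions (Pfanzagl, 1973; Hall, 1983). Exact median unbiasedness is possible in special families where conditioning removes the nuisance parameter (Pfanzagl, 1979).

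For growing $p$, likelihood adjustments are studied by Sartori (2003) and Tang & Reid (2020). Asymptotic normality holds for maximum likelihood in exponential families when $p^2/n\to0$ (Portnoy, 1988), and for jackknifed estimators up to about $p=n^{2/3}$ (Lin et al., 2024). Sur & Candès (2019) obtain limit theory for logistic regression with Gaussian covariates and $p$ proportional to $n$. The closest work concerns functionals of smoothness $s$, for which efficient estimation is possible when $n^{1/2}(p/n)^{s/2}\to0$; see Ibragimov et al. (1986), Nemirovski (2000), Koltchinskii & Zhilova (2021) and Koltchinskii & Li (2023). The normal approximations in that literature are of first order. To our knowledge, third-order median centering has not been established in general models with $p\to\infty$.

We show that $n^{1/2}(p/n)^{s/2}$ is the optimal order of the median bias itself, even when it is far smaller than $n^{-1/2}$. Section 2 constructs an estimator attaining this order without any continuity assumption. It also gives an example in which $\tilde\theta$ loses third-order accuracy as soon as $p\to\infty$. Section 3 gives the matching lower bound. Proofs are in the Appendix.

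## 2. Median centering for a component of a large parameter

### 2.1. Assumptions and pilot estimates

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a Euclidean random vector $(X,Y)$. The covariate $X$, which may be absent, has an unknown distribution not involving $\theta$. Given $X=x$, the response has a positive density $f(y\mid x;\theta)$ with respect to a $\sigma$-finite measure, written $dy$. The parameter space $\Theta\subset\mathbb R^p$ is open and convex. The model, the covariate distribution and $p$ may all change with $n$.

For one observation, let $\ell(\theta)$, $U(\theta)$ and $i(\theta)=E_\theta\{U(\theta)U(\theta)^{\mathrm T}\}$ be the log likelihood, score and information. Write $i^{rr}$ for the $r$th diagonal entry of $i(\theta)^{-1}$, and $\varphi_r$ for the $r$th component of $i(\theta)^{-1}U(\theta)$. The $j$th derivative in $\theta$, regarded as a $j$-linear form, is $D^j$. Euclidean and operator norms are denoted by $|\cdot|$, and the $L^q$ norm under $\mathrm P_\theta$ by $\|\cdot\|_q$.

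Fix an integer $s\ge2$. We assume that $\ell$ is $s$ times continuously differentiable and that, for all $\theta,\vartheta\in\Theta$ and all unit vectors $v$,
$$
E_\theta\big|D^j\ell(\vartheta)[v,\dots,v]\big|^q\le C_q\qquad(1\le j\le s;\ q\ge1), \tag{1}
$$
$$
E_\theta\exp[\{\ell(\vartheta)-\ell(\theta)\}/2]\le1-c|\vartheta-\theta|^2 . \tag{2}
$$
Here $c>0$ and the $C_q$ do not depend on $n$ or $p$. Condition (2) is identifiability in Hellinger distance, and it forces $\Theta$ to be bounded.

Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $s$, $c$, the $C_q$ and any exponents named in the statement. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. Put
$$
\delta_n=n^{1/2}(p/n)^{s/2},\qquad \gamma=1/(4s),\qquad \varepsilon=n^{-\gamma}.
$$
We suppose that $n$ is large and that $\delta_n\le1$, that is, $p\le n^{1-4\gamma}$.

A *pilot* $(\theta^\circ,A)$ is computed from $2N$ observations, where $N\ge n^{1-\gamma/2}$. The point $\theta^\circ$ maximizes the likelihood of the first $N$ observations over a fixed maximal $(p/N)^{1/2}$-separated subset of $\Theta$. For $1\le j\le s-1$, define the vector-valued forms
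$$
T_j(x)[v_1,\dots,v_j]=\int U(\theta^\circ;x,y)\,D^jf(y\mid x;\theta^\circ)[v_1,\dots,v_j]\,dy ,
$$
taken as zero on the null set where an integral diverges. Thus $T_1(x)$ is the conditional information, and $T_2(x)$ is the array $\nu_{a,bc}+\nu_{a,b,c}$ familiar from bias reduction. The matrix $A$ is the inverse of the average of $T_1(X_i)$ over the other $N$ observations, or the identity if that average is singular.

With $\Delta=\theta-\theta^\circ$, we have
$$
\big\||\Delta|\big\|_q\le C(p/N)^{1/2}\qquad(q\ge1) \tag{3}
$$
and, outside an event of negligible probability,
$$
|\Delta|\le\varepsilon,\qquad |A-i(\theta)^{-1}|\le C\varepsilon . \tag{4}
$$

### 2.2. Block estimates with small mean bias

Hold fixed a pilot satisfying (4), and take expectations over fresh observations. With $T_j=E\{T_j(X)\}$,
$$
E_\theta U(\theta^\circ)=\sum_{j=1}^{s-1}\frac1{j!}T_j[\Delta,\dots,\Delta]+O(|\Delta|^s). \tag{5}
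$$
We solve (5) by iteration, estimating each power of $\Delta$ by a product of independent estimates. This use of independent factors follows Robins et al. (2008) and Koltchinskii & Li (2023).

A *group* consists of $m=\lfloor n^{1-2\gamma}\rfloor$ observations. Set $Z^{(0)}=0$ and
$$
Z^{(k+1)}=Z_1+A\Big\{\bar U-\sum_{j=1}^{s-1}\frac1{j!}\bar T_j[Z_1,\dots,Z_j]\Big\}. \tag{6}
$$
Here $Z_1,\dots,Z_{s-1}$ are copies of $Z^{(k)}$ computed from disjoint sets of groups. The quantities $\bar U$ and $\bar T_j$ are the averages of $U(\theta^\circ)$ and $T_j(X)$ over one further group.

Let $M$ be the number of groups needed for $Z^{(2s^2)}$. It depends only on $s$. A *block* consists of $M$ groups, and yields two estimates of $\theta_r$:

* $H$ is the average of $\theta^\circ_r+Z^{(2s^2)}_r$ over the $M$ cyclic shifts of the groups;
* $G$ is the one-step estimate, namely the block average of $\theta^\circ_r+\{AU(\theta^\circ)\}_r$.

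If $\bar\varphi_r$ is the block average of $\varphi_r$, then
$$
|EH-\theta_r|\le C(|\Delta|^s+n^{-s/2}), \tag{7}
$$
$$
\|H-EH-\bar\varphi_r\|_q+\|G-EG-\bar\varphi_r\|_q\le C\varepsilon m^{-1/2}\qquad(q\ge2). \tag{8}
$$

### 2.3. The estimating equation

Let $B_0=\lceil n^{3\gamma/2}\rceil$, and cut the sample into blocks. Reserve $B_0$ blocks for a first pilot and $B_0$ blocks for generating random digits. From the rest form two halves, each with $B_0$ centering blocks and $B+B_0$ working blocks, where $B$ is as large as possible. Then $B$ is of order $n^{2\gamma}$ and $2BMm=n\{1+O(n^{-\gamma/2})\}$. Compute a second pilot from the working blocks of the first half.

On each block of the first half compute $W=G$. On each block of the second half compute $W=2H-G$. Throughout, $G$ uses the first pilot and $H$ uses the second. The bias of $G$ cancels between the halves, so that only the error of the second, more accurate, pilot remains. For half $l=1,2$, let $\bar W_l$ be the average of $W$ over the centering blocks, and let $W_{l1},W_{l2},\dots$ be its values on the working blocks.

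The digits are generated by the rule of von Neumann (1951). Pair the observations reserved for this purpose, discard equal pairs, and record whether each remaining pair is in lexicographic order. With $L=\lceil\log^2n\rceil$, the first $3L$ digits give three numbers in $\{(j+1/2)2^{-L}:0\le j<2^L\}$. Any missing digits are set to zero. Transform the first two numbers by the quantile function of the Poisson distribution with mean $B$, and cap the results at $B+B_0$, obtaining $N_1$ and $N_2$. Call the third number $V$. Korn (1987) and Decrouez & Hall (2014) use the order of the sample in a related way to smooth discrete inference.

Put $\tau=1/\log n$ and $\check\sigma_r^2=A_{rr}+2\tau^2$, with $A$ from the first pilot. Define
$$
F(t)=\prod_{l=1}^2\prod_{b=1}^{N_l}\Big(1-\frac{W_{lb}-\bar W_l}{2B}\,\frac d{dt}\Big)\;
\Phi\Big[\frac{n^{1/2}\{t-(\bar W_1+\bar W_2)/2\}}{\check\sigma_r}\Big]. \tag{9}
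$$
The estimator $\check\theta_r$ is the smallest solution of $F(t)=V$. It is always finite, because $F$ is continuous with limits $0$ and $1$.

The product in (9) is the Poisson estimator of an exponential (Wagner, 1987; Beskos et al., 2006), applied here to a shift operator. The conditional expectation of each half of the product involves only the mean of the block estimates. Their higher cumulants, which depend on all the nuisance parameters, need not be calculated.

**Theorem 1.** *Assume (1), (2) and $\delta_n\le1$. For every $\theta\in\Theta$ and $r=1,\dots,p$,*
$$
\sup_z\Big|\mathrm P_\theta\big\{n^{1/2}(\check\theta_r-\theta_r)/\check\sigma_r\le z\big\}-\Phi(z)\Big|\le C\delta_n . \tag{10}
$$
*In particular,*
$$
\mathrm P_\theta(\check\theta_r\le\theta_r)=1/2+O\{n^{1/2}(p/n)^{s/2}\}, \tag{11}
$$
*and the same holds with strict inequality. Moreover, uniformly in $\theta$ and $r$, $\check\sigma_r^2=i^{rr}+o_p(1)$ and*
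$$
n^{1/2}(\check\theta_r-\theta_r)=n^{-1/2}\sum_{i=1}^n\varphi_r(X_i,Y_i)+O_p(\delta_n+1/\log n). \tag{12}
$$

Thus $\check\theta_r$ is efficient if $\delta_n\to0$. For $s\ge4$, it is third-order median unbiased if $p=O(n^{1-4/s})$. If (1) holds for every $s$ and $p\le n^{1-\eta}$, any choice $s\ge(2K+1)/\eta$ gives error $O(n^{-K})$. By (10), the same orders apply to the coverage of one-sided and two-sided Wald intervals.

Property (11) passes to strictly monotone transformations of each component. Unlike $\tilde\theta$, however, the construction is tied to a working parameterization and depends on the order of the observations. The number $M$ grows rapidly with $s$, and we make no claim about performance in small samples.

**Example 1.** Binary regression. Let $\mathrm P(Y=1\mid X)=\pi(X^{\mathrm T}\theta)$, where $\pi$ is the logistic or normal distribution function, and let $\Theta$ be a ball of fixed radius about the origin. Suppose that, uniformly over unit vectors $v$, $E(v^{\mathrm T}X)^2$ is bounded away from zero and each moment of $v^{\mathrm T}X$ is bounded. The components of $X$ may be discrete and dependent, and may include an intercept.

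All derivatives of $\log\pi$ and $\log(1-\pi)$ grow at most polynomially, so (1) holds for every $s$. One minus the left side of (2) is at least $E\{\pi(X^{\mathrm T}\vartheta)-\pi(X^{\mathrm T}\theta)\}^2/8$. Restrict this expectation to the event that both linear predictors lie in a large fixed interval, on which $\pi'$ is bounded away from zero. By the Cauchy–Schwarz and Markov inequalities, that event carries at least half of $E\{X^{\mathrm T}(\vartheta-\theta)\}^2$. This proves (2).

Hence, whenever $p\le n^{1-\eta}$, every regression coefficient has an efficient estimator with median bias $O(n^{-K})$, for any prescribed $K$.

**Example 2.** A function of normal means. Let $\theta=(\theta_1,\lambda)$ range over the open unit ball, with $\lambda\in\mathbb R^d$ and $d=p-1$, and let
$$
Y\sim N_p\{\mu(\theta),I\},\qquad \mu(\theta)=(\theta_1-g(\lambda),\lambda). \tag{13}
$$
Suppose that $g$ and its first $s$ derivatives are bounded in operator norm, uniformly in $d$. Each derivative in (1) is then a normal variable with bounded mean and variance. The left side of (2) is $\exp\{-|\mu(\vartheta)-\mu(\theta)|^2/8\}$, and $\mu$ has a Lipschitz inverse. Both conditions therefore hold.

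The estimator $\tilde\theta$ can be found explicitly from formulae (7) and (9) of Kenne Pagui et al. (2017). Write the sample mean as $(\bar Y_1,\hat\lambda)$. Third cumulants of the score vanish, and the random part of the Hessian is a multiple of $\bar Y_1-\mu_1$. The equations for $\lambda$ are consequently unadjusted and give $\tilde\lambda=\hat\lambda$. The remaining equation gives
$$
\tilde\theta_1=\bar Y_1+g(\hat\lambda)-\frac1{2n}\operatorname{tr}\{(I+\nabla g\,\nabla g^{\mathrm T})^{-1}\nabla^2g\}\Big|_{\hat\lambda}.
$$

Take $g(\lambda)=|\lambda|^4$ and true value $\lambda=0$. Then $R=n|\hat\lambda|^2$ is $\chi^2_d$ and independent of $\bar Y_1$, and
$$
\mathrm P_\theta(\tilde\theta_1\le\theta_1)=E\,\Phi(n^{-3/2}\Gamma),\qquad
\Gamma=R\Big\{2(d-1)+\frac6{1+16(R/n)^3}\Big\}-R^2 .
$$
As $p\to\infty$, $\Gamma/p^2\to1$ in $L^2$. If $p=o(n^{3/4})$, the median bias of $\tilde\theta_1$ is therefore asymptotic to $(2\pi)^{-1/2}p^2n^{-3/2}$. If $p/n^{3/4}\to\infty$, the probability of underestimation tends to one. Theorem 1 applies to the same model for every $s$.

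## 3. Optimality of the rate

A lower bound needs some requirement of accuracy, because a coin toss between a very large and a very small value is exactly median unbiased. A weak form of root-$n$ consistency suffices.

**Theorem 2.** *Fix $s\ge2$, $K_0>0$ and $\pi_0\in(0,1)$. There is $c_0>0$ such that the following holds for all large $n$ and all $p$ with $64s\log n\le p\le n^{1-1/s}$. There is a model (13), satisfying (1) and (2) with constants depending only on $s$, in which every estimator $\hat\psi$, randomized or not, with*
$$
\inf_{\theta\in\Theta}\mathrm P_\theta(n^{1/2}|\hat\psi-\theta_1|\le K_0)\ge\pi_0 \tag{14}
$$
*satisfies*
$$
\sup_{\theta\in\Theta}\Big[\frac12-\min\{\mathrm P_\theta(\hat\psi\le\theta_1),\,\mathrm P_\theta(\hat\psi\ge\theta_1)\}\Big]\ge c_0\,n^{1/2}(p/n)^{s/2}. \tag{15}
$$

By (12), $\check\theta_1$ satisfies (14) for a suitable $K_0$. The orders in (11) and (15) thus agree, with no logarithmic gap. For $s\ge5$, the largest order of $p$ compatible with third-order median unbiasedness throughout the class is $n^{1-4/s}$. The lower bound concerns the least favourable model of a given smoothness. Particular models, such as those in Example 1, may allow more.

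## Appendix

We repeatedly use the following consequence of the Marcinkiewicz–Zygmund inequality. For $q\ge2$, the mean of $m$ independent centered variables with $L^q$ norms at most $a$ has $L^q$ norm at most $Cam^{-1/2}$.

*Proof of (5).* By polarization, (1) extends to mixed derivatives in unit directions. The ratio $D^jf/f$ is a polynomial in such derivatives, so it also has bounded moments. Jensen's and Hölder's inequalities give
$$
\|v_0^{\mathrm T}T_j(X)[v_1,\dots,v_j]\|_q\le C|v_0|\cdots|v_j| . \tag{A1}
$$

Expand $f$ along a segment, using the integral form of the remainder, and integrate over $(x,y)$. The moment bounds justify Fubini's theorem. A first-order expansion about $\vartheta$ gives $0=tE_\vartheta\{v^{\mathrm T}U(\vartheta)\}+O(t^2)$, so the score has mean zero.

Next expand $f(\cdot\,;\theta)$ about $\theta^\circ$ to order $s-1$, and multiply by $v^{\mathrm T}U(\theta^\circ)$, with $|v|=1$. The integrated remainder is an average, over $\vartheta$ on the segment, of
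$$
\frac1{s!}E_\vartheta\big\{v^{\mathrm T}U(\theta^\circ)\,D^sf(\vartheta)[\Delta,\dots,\Delta]/f(\vartheta)\big\}=O(|\Delta|^s).
$$
This proves (5).

We record two further facts. Differentiating $(v^{\mathrm T}U)^2f$ along a segment shows that $i(\cdot)$ is Lipschitz. One minus the left side of (2) is half the squared $L^2$ distance between the root densities. On differentiating $f^{1/2}$ along a segment, this is at most $(\vartheta-\theta)^{\mathrm T}i(\theta)(\vartheta-\theta)/8+O(|\vartheta-\theta|^3)$. Hence
$$
8cI\le i(\theta)\le CI,\qquad |i(\vartheta)-i(\theta)|\le C|\vartheta-\theta| . \tag{A2}
$$

*Proof of (3) and (4).* We use the local entropy argument of Le Cam (1973). Let $\rho=(p/N)^{1/2}$, let $\ell_N$ be the log likelihood of the first $N$ observations, and let $\theta^*$ be a point of the separated set within $\rho$ of $\theta$. By (1), $\ell_N(\theta)-\ell_N(\theta^*)$ has mean $O(N\rho^2)$ and centered $L^q$ norm $O(N^{1/2}\rho)$. Its $L^q$ norm is thus $O(p)$, and it exceeds $ct^2p$ with probability $O(t^{-2q})$.

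By (2) and Markov's inequality,
$$
\mathrm P_\theta\{\ell_N(\vartheta)-\ell_N(\theta)\ge-ct^2p\}\le\exp(ct^2p/2-cN|\vartheta-\theta|^2).
$$
By comparison of volumes, at most $(2j+3)^p$ points of the separated set are within $(j+1)\rho$ of $\theta$. For positive integers $t$, therefore,
$$
\mathrm P_\theta(|\Delta|\ge t\rho)\le Ct^{-2q}+\sum_{j\ge t}\{(2j+3)e^{-cj^2/2}\}^p .
$$
For $t$ beyond a constant, the right side is $O(t^{-2q})$ uniformly in $p$, which proves (3). Since $\rho\le n^{-7\gamma/4}$, the first part of (4) follows.

For the second part, condition on $\theta^\circ$. The matrix $T_1(X)$ is nonnegative definite, and its trace has $L^q$ norm $O(p)$ by (A1). Replace it by zero when its trace exceeds $\Lambda=pn^\gamma$. This alters the sample average with negligible probability, and alters its mean negligibly.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that independent centered symmetric $p\times p$ matrices $S_i$, with $|S_i|\le\Lambda$ and $|\sum ES_i^2|\le w$, satisfy
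$$
\mathrm P\Big(\Big|\sum S_i\Big|\ge t\Big)\le2p\exp\{-t^2/(2w+2\Lambda t/3)\}.
$$
Here we may take $w=CN\Lambda$ and $t=N\varepsilon$. As $N\varepsilon^2/\Lambda\ge n^{\gamma/2}$, the bound is negligible. The average of the $T_1(X_i)$ is thus within $2\varepsilon$ of $i(\theta^\circ)$, except with negligible probability, and (A2) completes the proof.

*Proof of (7) and (8).* Let $u_0=E_\theta U(\theta^\circ)$ and $z_k=EZ^{(k)}$. Independence in (6) gives $z_{k+1}=\Psi(z_k)$, where
$$
\Psi(z)=z+A\Big\{u_0-\sum_{j=1}^{s-1}T_j[z,\dots,z]/j!\Big\}.
$$
Since $T_1=i(\theta^\circ)$, (4) and (A2) give $|I-AT_1|\le C\varepsilon$. By (A1), $\Psi$ has Lipschitz constant $C\varepsilon$ on $|z|\le2\varepsilon$. By (5), $|\Psi(\Delta)-\Delta|\le C|\Delta|^s$. Induction now gives $|z_k-\Delta|\le\varepsilon$ and, for $k\le2s^2$,
$$
|z_k-\Delta|\le C(\varepsilon^{k+1}+|\Delta|^s).
$$
As $\varepsilon^{2s^2}=n^{-s/2}$, this proves (7).

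For a random vector $Z$, write $\|Z\|_q^*=\sup_{|v|=1}\|v^{\mathrm T}Z\|_q$. For $q\ge2$, Minkowski's inequality gives $\||Z|\|_q\le p^{1/2}\|Z\|^*_q$. Suppose that $\|Z^{(k)}-z_k\|^*_q\le Cm^{-1/2}$, which is true for $k=0$. Since $p/m\le C\varepsilon^2$, we then have $\||Z^{(k)}|\|_q\le C\varepsilon$. Decompose
$$
\begin{aligned}
Z^{(k+1)}-z_{k+1}={}&A(\bar U-u_0)+(I-AT_1)(Z_1-z_k)\\
&-A\sum_{j=2}^{s-1}\frac{T_j[Z_1,\dots,Z_j]-T_j[z_k,\dots,z_k]}{j!}
-A\sum_{j=1}^{s-1}\frac{(\bar T_j-T_j)[Z_1,\dots,Z_j]}{j!}.
\end{aligned}
$$
We bound the four terms in $\|\cdot\|_q^*$.

By (1), $\|U(\theta^\circ)-U(\theta)\|^*_q\le C\varepsilon$. With (4), this shows that the first term is the group average of $i(\theta)^{-1}U(\theta)$ plus $O(\varepsilon m^{-1/2})$. The second term is $O(\varepsilon m^{-1/2})$.

In the third term, replace the $Z_l$ by $z_k$ one at a time. Given the other factors, a unit projection of each difference is a linear functional of $Z_l-z_k$. The norm of that functional is at most $C$ times the product of the norms of the other $j-1$ factors. By independence, the contribution is $O(\varepsilon^{j-1}m^{-1/2})$.

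In the fourth term, condition on the $Z_l$ and apply (A1) to the centered average. The contribution is $O(\varepsilon^jm^{-1/2})$.

It follows that $Z^{(k+1)}-z_{k+1}$ is the average of $i(\theta)^{-1}U(\theta)$ over the further group in (6), plus $O(\varepsilon m^{-1/2})$. This completes the induction. Each group plays that role at the last step in exactly one cyclic shift, which proves (8) for $H$. The treatment of the first term proves it for $G$.

*Proof of Theorem 1.* We write $\sigma$ for $\check\sigma_r$.

*Step 1: the digits.* Let $D$ be the difference between the values of $U_1(\theta)$ at two independent observations. The observations differ with probability at least $(ED^2)^2/ED^4$, which is bounded away from zero by (1) and (A2). There are therefore $3L$ digits except with negligible probability. Given this event, they are independent and fair, by exchangeability within pairs.

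The distribution of each $N_l$ is then within $(B+B_0+1)2^{-L}$ of the capped Poisson distribution in total variation. A Poisson variable with mean $B$ differs from $B$ by more than $B_0$ with negligible probability. At negligible cost we may thus take $N_1$ and $N_2$ to be exactly Poisson and $V$ to be uniform on its grid, all independent of each other and of the remaining data. For the analysis, append further independent working blocks so that no cap is needed.

*Step 2: conditioning.* Let $\mathcal F_1$ be generated by the first pilot and $\bar W_1$. Let $\mathcal F_2$ be generated by $\mathcal F_1$, the first half, $N_1$ and $\bar W_2$. Given $\mathcal F_l$, the $W_{lb}$ are independent and identically distributed, with mean $\mu_l$, say.

Call half $l$ *good* if pilot $l$ satisfies (4) and $|\bar W_l-\mu_l|\le n^{-\gamma/2}m^{-1/2}$. When the pilots satisfy (4), (8) shows that $\bar W_l-\mu_l$ has conditional $L^q$ norm $O(n^{-3\gamma/4}m^{-1/2})$. The first half is therefore good except with negligible probability. From now on, condition on a value of $\mathcal F_1$ for which it is good. Then $\mu_1$ and $\sigma$ are fixed, and
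$$
\sigma^2=i^{rr}+2\tau^2+O(\varepsilon),
$$
which proves the assertion about $\check\sigma_r^2$.

The second half is also good except with negligible conditional probability. When it is not, replace $\bar W_2$ and every $W_{2b}$ by $2\theta_r-\mu_1$. This has a negligible effect on the distribution of $\check\theta_r$.

Define
$$
\beta=n^{1/2}\{(\mu_1+\mu_2)/2-\theta_r\},\qquad
\xi_{lb}=\frac{n^{1/2}(W_{lb}-\bar W_l)}{2B},\qquad
\nu_l=B\,E(\xi_{lb}^2\mid\mathcal F_l).
$$
If the second half is good, $(\mu_1+\mu_2)/2$ is the conditional mean of $H$. Otherwise $\beta=\nu_2=0$. The second pilot is independent of $\mathcal F_1$ and uses a number of observations of order $n$. Hence (3) and (7) give
$$
\|\beta\|_2\le C\delta_n . \tag{A3}
$$

In a good half, (8) shows that $W_{lb}-\mu_l$ is $\bar\varphi_r$ plus a centered remainder with conditional $L^q$ norm $O(\varepsilon m^{-1/2})$. Consequently $\xi_{lb}$ has conditional $L^q$ norm $O(n^{-\gamma})$, and $\nu_l=i^{rr}/2+O(n^{-\gamma/2})$. For large $n$, in all cases,
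$$
\nu_1+\nu_2\le\sigma^2-\tau^2,\qquad \sigma^2-\nu_1\ge1/C . \tag{A4}
$$

*Step 3: the expectation of $F$.* Regard $F$ as a function of $z=n^{1/2}(t-\theta_r)$. Put
$$
a_l=n^{1/2}(\bar W_l-\theta_r)/2,\qquad m_l=n^{1/2}(\mu_l-\theta_r)/2,
$$
so that $m_1+m_2=\beta$. The signed measure $dF$ has Fourier transform $\Pi_1(u)\Pi_2(u)e^{-\sigma^2u^2/2}$, where
$$
\Pi_l(u)=e^{\mathrm iua_l}\prod_{b=1}^{N_l}(1+\mathrm iu\xi_{lb}).
$$
The Poisson generating function gives the exact identities
$$
E(\Pi_l\mid\mathcal F_l)=e^{\mathrm ium_l},\qquad E(|\Pi_l|^2\mid\mathcal F_l)=e^{u^2\nu_l}.
$$
Since $m_1$ is fixed,
$$
|E(\Pi_1\Pi_2)-1|=\big|E\{\Pi_1e^{-\mathrm ium_1}(e^{\mathrm iu\beta}-1)\}\big|\le|u|\,\|\beta\|_2\,e^{u^2\nu_1/2}. \tag{A5}
$$
Also $E|\Pi_1\Pi_2|^2\le e^{u^2(\sigma^2-\tau^2)}$ by (A4). Expanding the square and using (A3) and (A5),
$$
\|\Pi_1\Pi_2-1\|_2\le C(|u|+|u|^{1/2})\,e^{u^2(\sigma^2-\tau^2)/2}.
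$$

Insert this bound in the inversion formula
$$
F(z)-\Phi(z/\sigma)=\frac1{2\pi}\int e^{-\mathrm iuz}\,\frac{\Pi_1(u)\Pi_2(u)-1}{-\mathrm iu}\,e^{-\sigma^2u^2/2}\,du .
$$
It gives $\sup_z\|F(z)\|_2\le C/\tau$, and it justifies taking expectations under the integral. Then (A3)–(A5) yield
$$
\sup_z|EF(z)-\Phi(z/\sigma)|\le\frac{\|\beta\|_2}{2\pi}\int e^{-(\sigma^2-\nu_1)u^2/2}\,du\le C\delta_n . \tag{A6}
$$

*Step 4: $F$ is nearly a distribution function.* With sums over $l=1,2$ and $b\le N_l$, let
$$
S=a_1+a_2+\sum\xi_{lb},\qquad \rho^2=\sigma^2-\sum\xi_{lb}^2,\qquad \kappa=n^{-\gamma/2}.
$$
Let $\mathcal E$ be the event that $\max|\xi_{lb}|\le\kappa$ and $\tau^2\le\rho^2\le3\tau^2$. Suppose that both halves are good and $|N_l-B|\le B_0$. Given $\mathcal F_l$ and $N_l$, the sum $\sum_b\xi_{lb}^2$ has mean $i^{rr}/2+O(n^{-\gamma/2})$ and centered $L^q$ norm $O(n^{-\gamma})$. Markov's inequality and a union bound then show that $\mathcal E^c$ has negligible probability.

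On $\mathcal E$, the Fourier transform of $dF$ equals $\exp\{\mathrm iuS-\rho^2u^2/2+w(u)\}$, where
$$
w(u)=\sum\{\log(1+\mathrm iu\xi_{lb})-\mathrm iu\xi_{lb}-u^2\xi_{lb}^2/2\}.
$$
Because $\log(1+y^2)\le y^2$, we have $\operatorname{Re}w\le0$. For real $y$, the Taylor remainder of $\log(1+\mathrm iy)$ after degree $j$ is at most $|y|^{j+1}$ in modulus. Also $\sum|\xi_{lb}|^j\le\sigma^2\kappa^{j-2}$ for $j\ge2$.

Fix $J\ge2$, and let $w_J$ be the Taylor polynomial of $w$ of degree $J+1$. The preceding facts give, for all real $u$,
$$
|w|\le C\kappa|u|^3,\qquad |w-w_J|\le C\kappa^J|u|^{J+2},\qquad \Big|e^w-\sum_{j<J}w^j/j!\Big|\le|w|^J/J! .
$$
Hence the polynomial
$$
P(u)=\sum_{j<J}w_J^j/j!=1+\sum_{j\ge3}b_j(\mathrm iu)^j
$$
has real coefficients $b_j=O(\kappa)$ and satisfies $|e^w-P|\le C\kappa^J(|u|+|u|^{J'})$, with $J'$ depending only on $J$.

By Fourier inversion, $F$ is uniformly within $C\kappa^J\tau^{-J'}$ of the distribution function of the signed density
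$$
\rho^{-1}\phi(y)\Big\{1+\sum_jb_j\rho^{-j}\mathrm{He}_j(y)\Big\},\qquad y=(z-S)/\rho,
$$
where $\phi$ is the standard normal density and the $\mathrm{He}_j$ are Hermite polynomials. The expression in braces is $1+o(1)$ uniformly on $|y|\le\log n$, and the absolute mass outside this range is negligible. Truncate the density to this range and renormalize. Since $J$ is arbitrary, for every $K$ there is, on $\mathcal E$, a proper distribution function $F_0$ with
$$
\sup_z|F(z)-F_0(z)|=O(n^{-K}),\qquad \sup_z|F_0(z)-\Phi\{(z-S)/\rho\}|=o(1). \tag{A7}
$$

*Step 5: conclusion.* Let $\check Z=n^{1/2}(\check\theta_r-\theta_r)$. Then $\check Z\le z$ if and only if $V\le\sup_{z'\le z}F(z')$. On $\mathcal E$, (A7) shows that the probability of this event, given everything except $V$, is $F(z)+O(n^{-K})$. Therefore
$$
|\mathrm P(\check Z\le z)-EF(z)|\le O(n^{-K})+\{1+\|F(z)\|_2\}\,\mathrm P(\mathcal E^c)^{1/2}=O(n^{-K}).
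$$
Combine this with (A6), replace $z$ by $\sigma z$, and average over $\mathcal F_1$. Since $\delta_n\ge n^{(1-s)/2}$, all negligible terms are absorbed, and (10) follows. Taking $z=0$ and $z\uparrow0$ gives both forms of (11).

Finally, (A7) gives $\check Z=S+O_p(\tau)$, and
$$
S=\beta+\frac{n^{1/2}}{2B}\sum(W_{lb}-\mu_l)+\frac{n^{1/2}}{2B}\sum_{l=1}^2(N_l-B)(\mu_l-\bar W_l).
$$
The first term is $O_p(\delta_n)$ and the last is $O_p(n^{-\gamma/2})$. By (8), replacing each $W_{lb}-\mu_l$ by the corresponding $\bar\varphi_r$ changes the middle term by $O_p(\varepsilon)$. The blocks in that sum are selected independently of their contents, and they omit $O_p(n^{1-\gamma/2})$ observations. The middle term is thus $n^{-1/2}\sum_i\varphi_r(X_i,Y_i)+O_p(n^{-\gamma/4})$, which proves (12). $\square$

*Proof of Theorem 2.* The function $g$ is a sum of bumps on an exponentially large packing, as in the risk bounds of Nemirovski (2000) and Koltchinskii & Zhilova (2021). The packing is chosen by a random covering argument in the spirit of Wyner (1975).

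Put $a=1/12$, $\rho=a(d/n)^{1/2}$ and $J=\lceil e^{d/32}\rceil$. For $\omega\in\{-1,1\}^d$, let $Q_{t,\omega}$ be the distribution of the sample when the normal mean is $(t,a\omega/n^{1/2})$. Let $Q_t$ be the uniform mixture of these distributions over $\omega$. With $\zeta=n^{1/2}\hat\lambda$,
$$
\frac{dQ_{t,\omega}}{dQ_t}=\prod_{i=1}^d\{1+\omega_i\tanh(a\zeta_i)\}.
$$
The second moment of this ratio under $Q_t$ does not depend on $t$. Averaged over $\omega$, it is at most $\{1+a^2(1+a^2)\}^d\le e^{d/72}$.

Draw $\omega^1,\dots,\omega^{2J}$ independently and uniformly. Let $Q_t^+$ and $Q_t^-$ be the uniform mixtures over the first and last $J$ draws. The expected $\chi^2$ divergence of each from $Q_t$ is at most $e^{d/72}/J\le e^{-d/64}$. By Markov's inequality, with probability at least $1/2$, both mixtures are within
$$
\eta_n=e^{-d/128}=O(n^{-s/2})
$$
of $Q_t$ in total variation, for all $t$.

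By Hoeffding's inequality, the probability that some two draws differ in fewer than $d/4$ coordinates is at most $2J^2e^{-d/8}$, which tends to zero. We may therefore fix draws that satisfy the total variation bounds and for which the points $\lambda^j=a\omega^j/n^{1/2}$ are at mutual distances at least $\rho$.

Take a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/5,\infty)$. Put $h=\rho^s$ and
$$
g(\lambda)=h\sum_{j=1}^{J}\chi(|\lambda-\lambda^j|^2/\rho^2)-h\sum_{j=J+1}^{2J}\chi(|\lambda-\lambda^j|^2/\rho^2).
$$
The bumps have disjoint supports, and $|D^kg|\le C\rho^{s-k}\le C$ for $k\le s$, uniformly in $d$. By Example 2, conditions (1) and (2) hold. For $|t|\le1/2$, $Q_t^+$ and $Q_t^-$ are mixtures of model distributions with $\theta_1=t+h$ and $\theta_1=t-h$, respectively.

Let $b$ denote the left side of (15). Both $Q_t(\hat\psi\ge t+h)$ and $Q_t(\hat\psi\le t-h)$ are at least $1/2-b-\eta_n$. Hence
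$$
Q_t(|\hat\psi-t|<h)\le2(b+\eta_n)\qquad(|t|\le1/2). \tag{A8}
$$

Since $n^{1/2}h\le1$, (14) gives $Q_0(n^{1/2}|\hat\psi|\le K_0+1)\ge\pi_0-\eta_n$. Choose a constant $K_1$ so that $\mathcal A=\{n^{1/2}|\bar Y_1|\le K_1\}$ has $Q_0$-probability at least $1-\pi_0/4$. On $\mathcal A$, the ratio $dQ_0/dQ_t=\exp(-nt\bar Y_1+nt^2/2)$ is at most a constant $K_2$ whenever $n^{1/2}|t|\le K_0+1$.

That range of $t$ is covered by at most $(2K_0+3)/(n^{1/2}h)$ open intervals of radius $h$ centered in it. Summing (A8) over the centers gives, for large $n$,
$$
\frac{\pi_0}2\le Q_0\big(\mathcal A,\ n^{1/2}|\hat\psi|\le K_0+1\big)\le\frac{2K_2(2K_0+3)}{n^{1/2}h}\,(b+\eta_n).
$$
Now $n^{1/2}h\ge(a/\sqrt2)^s\delta_n$ and $\eta_n=o(\delta_n)$, so (15) follows. Independent auxiliary randomization changes none of the likelihood ratios or total variation distances used above. $\square$
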